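\documentclass[10pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cF}{\mathcal{F}}

\title{A Square-Root Law for Unavoidable Overcurrent\\ in Radial Feeders of Angle-Controlled Inverters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Joswig-Jones and Zhang proved that one inverter, controlled only through its voltage angle, can track any feasible reference from any safe state without exceeding its current limit. We determine how far this guarantee extends to networks. We keep their small-angle model and consider $N\ge2$ equally rated inverters on a radial \emph{RL} feeder without loads or shunts, whose $R/X$ ratios lie in $[a,b]$ with $0<a<b\le1$.

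The guarantee holds on all such feeders if and only if $(b-a)N\le b$. For the worst feeder and the worst safe initial state, the best possible controller has a peak current between $\sqrt{(b-a)N/2}-1$ and $\sqrt{2(b-a)N/\pi}+O(1)$ times the limit. The lower bound needs only identical inverters and one mismatched line. We also show that if every branch has $R/X<1$ and the guarantee can be met at all, then a network version of their safety filter, with a large enough barrier gain, is feasible at every safe state. The constant $1$ in this condition cannot be increased.
\end{abstract}

\subsubsection*{Keywords:}
current limits, inverter networks, safety filter, control barrier function, fundamental limitations

\section{Introduction}

The switches of a power electronic inverter tolerate little overcurrent, so its controller must respect a current limit during transients as well as in steady state. This is difficult when the inverter is operated as a voltage source, because its current is then set by the surrounding network. It is harder still when the voltage magnitude is held fixed, since the angle alone must then regulate both components of the current.

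Joswig-Jones and Zhang~\cite{JZ} showed that the angle suffices for one inverter connected to an infinite bus through an \emph{RL} branch. In the small-angle model, they proved that every feasible reference admits a linear feedback that is stabilizing and keeps the disc of safe currents invariant. They used this feedback to establish feasibility of a safety filter~\cite{Ames}, which combines a control barrier function (CBF) with a control Lyapunov function (CLF). They left networks of inverters and voltage magnitude control for future work.

Later results address different settings. The safe gradient flow controller of~\cite{JZ2} again concerns one inverter. The filter of~\cite{RG} enforces the current limit for any bounded grid voltage, but it uses both components of the inverter voltage. Networks of current-limited converters are treated in~\cite{SJZ}, where equilibria are shown to exist in a model that neglects line and filter dynamics. General control theory suggests that the single-inverter case is special. For linear systems, two convex CLFs can share a control law in the plane, and this can fail in higher dimensions~\cite{GBC}. Safe linear feedback is characterized in~\cite{MMOA} for affine constraints, which do not include current magnitude limits. None of these works bounds from below the overcurrent of an arbitrary controller on a network.

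In this work we show that the guarantee of~\cite{JZ} can fail on a radial feeder for every controller, and we determine the size of the failure. The cause is a mismatch between the $R/X$ ratios of the branches. For feeders with $N$ inverters and ratios at most one, the largest relative mismatch that is always tolerated is exactly $1/N$. For a fixed mismatch, the worst-case overcurrent of the best controller grows as $\sqrt N$. The leading constants in our upper and lower bounds differ by a factor $2/\sqrt\pi<1.13$. We also characterize the feeders with ratios below one on which the safety filter is always feasible. This needs a different argument from that of~\cite{JZ}, because a safe linear feedback generally no longer exists.

Several ingredients are classical. Uniform $R/X$ ratios are a common simplification in dynamic network models; see~\cite{SDDG}, which also treats the nonuniform case. Diagonal dominance is the standard test for invariance of a box under a linear flow~\cite{Bl}. Approaching a reference in small steps is an idea from constrained tracking and reference governors~\cite{BM,GDK}. The square root comes from the same balance as in Landau's inequality between a function and its first two derivatives~\cite{La}, and it is related to the peaking phenomenon~\cite{SK}.

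Section~\ref{sec:model} gives the model, and Section~\ref{sec:results} states the results. They are proved in Sections~\ref{sec:proof1} and~\ref{sec:proof2}. Section~\ref{sec:numerical} evaluates the bounds on examples, and Section~\ref{sec:conclusion} concludes.

\section{System Model and Control Objective}
\label{sec:model}

\subsection{Feeder Model}

A \emph{feeder} is a tree whose leaves are an infinite bus, labelled $0$, and $N$ inverter terminals, labelled $1,\dots,N$. The other nodes have no loads or shunts. Each branch $e$ has resistance $r_e>0$ and reactance $\ell_e>0$, and the branch at an inverter terminal is its output filter. We write $\rho_e=r_e/\ell_e$ for the $R/X$ ratio. For $0<a<b$, an \emph{$[a,b]$-feeder} is one with every $\rho_e\in[a,b]$, and we set
\[
\kappa=b-a,\qquad c=(a+b)/2 .
\]

Time is measured in units of $1/\omega_{\rm nom}$, so that reactance and inductance coincide. Current is measured in units of the common current limit. Let $P_i$ be the set of branches between terminal $i$ and the infinite bus, and define $N\times N$ matrices by
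\[
L_{ik}=\sum_{e\in P_i\cap P_k}\ell_e,\qquad R_{ik}=\sum_{e\in P_i\cap P_k}r_e,\qquad M=L^{-1}R .
\]
Since $L\succ0$ and $aL\preceq R\preceq bL$, the eigenvalues of $M$ lie in $[a,b]$.

Let $I_i=d_i+\jj q_i$ be the current of inverter $i$ in the dq frame of the infinite bus. As in~\cite{JZ}, each inverter has the same voltage magnitude $V$ as the infinite bus, and its angle $\delta_i$ is its only input. Kirchhoff's laws give
\begin{equation}\label{eq:nonlinear}
L\dot I=-(R+\jj L)I+V\big(e^{\jj\delta_i}-1\big)_{i=1}^N .
\end{equation}
The small-angle approximation $e^{\jj\delta_i}-1\approx\jj\delta_i$ turns this into
\begin{equation}\label{eq:system}
\dot d=-Md+q,\qquad \dot q=-d-Mq+VL^{-1}\delta .
\end{equation}
We abbreviate this as $\dot x=Ax+B\delta$ with $x=(d,q)$. The matrix $A$ is Hurwitz. For $N=1$, \eqref{eq:system} is the system in Theorem~1 of~\cite{JZ}.

We allow every locally integrable input $\delta$. Since $L$ is invertible, this means that $q$ can follow any locally absolutely continuous path from its initial value. Our lower bounds therefore cover centralized, nonlinear and predictive controllers with exact knowledge of the feeder.

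\subsection{Safety and Stability}

Let $\|x\|=\max_i|I_i|$. We write $\|\cdot\|_\infty$ for the maximum norm of a vector and for the matrix norm it induces. The safe set is
\[
\cS=\{x:\|x\|\le1\}=\{x: h_i(x)\ge0\ \text{for all } i\},\qquad h_i(x)=1-|I_i|^2 .
\]
A reference $x^*$ is \emph{feasible} if $x^*\in\cS$ and $Ax^*+B\delta^*=0$ for some $\delta^*$. The second condition is equivalent to $q^*=Md^*$.

We define the \emph{unavoidable overcurrent} of a feeder $\cF$ as
\[
\Gamma(\cF)=\sup_{x_0\in\cS,\ x^*\text{ feasible}}\ \inf_{\delta(\cdot)}\Big\{\sup_{t\ge0}\|x(t)\| \;:\; x(0)=x_0,\ x(t)\to x^*\Big\}.
\]
We always have $\Gamma(\cF)\ge1$, and the result of~\cite{JZ} gives $\Gamma(\cF)=1$ for one inverter. Let $\Gamma_N(a,b)$ be the supremum of $\Gamma(\cF)$ over all $[a,b]$-feeders with $N$ inverters.

\section{Current Limiting on a Feeder}
\label{sec:results}

\subsection{Unavoidable Overcurrent}

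Our main result is the following.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:system} with $N\ge2$ and $0<a<b\le1$.
\begin{enumerate}
\item[(a)] $\Gamma_N(a,b)=1$ if and only if $\kappa N\le b$.
\item[(b)] There is an absolute constant $C$ such that
\[
\sqrt{\frac{\kappa N}{2}}-1\ \le\ \Gamma_N(a,b)\ \le\ \sqrt{\frac{2\kappa N}{\pi}}+1+C\kappa .
\]
\end{enumerate}
\end{theorem}

The lower bounds come from the following \emph{two-line feeder}. Put $n=N-1$.
\begin{itemize}
\item All $N$ inverters have the same filter, with reactance $\ell_f$ and ratio $a$.
\item A line with reactance $\ell$ and ratio $a$ joins the infinite bus to a near bus, which hosts inverter $1$.
\item A line with reactance $\ell$ and ratio $b$ joins the near bus to a far bus, which hosts the other $n$ inverters.
\end{itemize}
The strength of the coupling is
\begin{equation}\label{eq:theta}
\theta=\frac{1}{1+2\lambda+\lambda(1+\lambda)/n},\qquad \lambda=\frac{\ell_f}{\ell}.
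\end{equation}
Thus $\theta\ge1/5$ when $\ell\ge\ell_f$, and $\theta\to1$ as $\ell_f/\ell\to0$.

The square root can be understood as follows. At rated output, the far inverters drive $d_1$ at a rate of order $\kappa N$, and no angle acts directly on $d_1$. The drive stops only when the far inverters have unloaded. If their currents are held below $G$, unloading takes a time of order $1/G$, during which $d_1$ grows to order $\kappa N/G$. The best compromise is $G\approx\sqrt{\kappa N}$.

In particular, when $\kappa N$ is large, the best controller must overload the far inverters on purpose. If they all keep to their own limits, as local safety filters are designed to do, then the peak current of inverter $1$ is at least $\theta\kappa N/7$ (Lemma~\ref{lem:lower}).

\subsection{Safety Filter Feasibility}

We extend the filter of~\cite{JZ} by giving each inverter its own barrier constraint and using the CLF $\|x-x^*\|^2$, whose level sets have the shape of $\cS$:
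\begin{align}
\bar\delta=\argmin_{\delta}\ & \|\delta-\delta_{\rm nom}(x)\|_2^2 \tag{QP}\label{eq:qp}\\
\text{s.t.}\quad & \dot h_i\ge-\alpha h_i &&\text{for all } i, \tag{CBF}\label{eq:cbf}\\
& \tfrac{d}{dt}|I_i-I_i^*|^2\le0 &&\text{for all $i$ with } |I_i-I_i^*|=\|x-x^*\| . \tag{CLF}\label{eq:clf}
\end{align}
Derivatives are taken along \eqref{eq:system}, and $\alpha>0$ is the barrier gain. For $N=1$ this is exactly the filter of~\cite{JZ}. We call $M$ \emph{diagonally dominant} if $M_{ii}\ge\sum_{k\ne i}|M_{ik}|$ for every $i$.

\begin{theorem}\label{thm:filter}
Consider \eqref{eq:system} on an $[a,b]$-feeder $\cF$ with $b<1$, and let $\alpha\ge8b/(1-b)$. The following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma(\cF)=1$;
\item[(ii)] $M$ is diagonally dominant;
\item[(iii)] \eqref{eq:qp} is feasible for every $x\in\cS$ and every feasible $x^*$.
\end{enumerate}
In contrast, for every $b>1$ there is a two-inverter feeder with ratios in $(0,b]$ on which (i) and (ii) hold, but (iii) fails for every $\alpha$.
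\end{theorem}

Statement (iii) concerns pointwise feasibility. We make no claim about continuity of $\bar\delta$ or convergence of the filtered system. The next result shows that (iii) cannot in general be proved by exhibiting a safe linear controller.

\begin{proposition}\label{prop:linear}
Consider \eqref{eq:system} on an $[a,b]$-feeder with $b\le1$. Unless $R$ is a scalar multiple of $L$, there is a feasible reference for which no feedback $\delta=\delta^*-K(x-x^*)$ makes $\cS$ invariant.
\end{proposition}

If $R$ is a multiple of $L$, then taking $VL^{-1}\delta$ as the input splits \eqref{eq:system} into $N$ copies of the system in~\cite{JZ}.

\subsection{Voltage Magnitude Control}

Finally, suppose that the inverters also apply d-axis voltages $u(t)\in\mathbb R^N$, so that the first equation of \eqref{eq:system} becomes
\begin{equation}\label{eq:magnitude}
\dot d=-Md+q+L^{-1}u .
\end{equation}

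\begin{proposition}\label{prop:magnitude}
Let $N\ge2$ and $0<a<b\le1$.
\begin{enumerate}
\item[(a)] On the two-line feeder, suppose that $\|u(t)\|_\infty\le\theta\kappa n\ell/12$ for all $t$. Then for any evolution of $q$, the solution of \eqref{eq:magnitude} from $I_1=\dots=I_N=1$ has $\sup_t\|x(t)\|\ge\frac12\sqrt{\theta\kappa n}-2$.
\item[(b)] On any $[a,b]$-feeder, every state in $\cS$ can be steered asymptotically to every feasible reference without leaving $\cS$, using the angles and a voltage with $\|u(t)\|_\infty\le\frac\kappa2\|L\|_\infty$.
\end{enumerate}
\end{proposition}

Here $\|L\|_\infty$ is the largest reactive voltage drop at rated current. On the two-line feeder with $\ell\ge\ell_f$ it has order $n\ell$, so the two parts agree up to a constant factor. Part (a) also applies to the nonlinear model \eqref{eq:nonlinear}, in which $u_i=V(\cos\delta_i-1)$, for all inputs with $\delta_i^2\le\theta\kappa n\ell/(6V)$.

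\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof1}

The proof rests on four lemmas. Put $H=M-c\,\Id$.

\begin{lemma}[Coupling on a tree]\label{lem:coupling}
On any $[a,b]$-feeder, $M_{ii}\in[a,b]$, and $|M_{ik}|\le\kappa$ for $k\ne i$. Moreover, for $t\ge0$ every entry of $H^2e^{-tH}$ has modulus at most $4\kappa^2e^{\kappa t}$.
\end{lemma}

\begin{lemma}[Criterion for safety]\label{lem:criterion}
On any feeder, $\Gamma(\cF)=1$ if and only if $M$ is diagonally dominant. In that case every state in $\cS$ can be steered asymptotically to every feasible reference without leaving $\cS$.
\end{lemma}

\begin{lemma}[Lower bound]\label{lem:lower}
On the two-line feeder with $b\le1$, the first row of $M$ is $(a,-\theta\kappa,\dots,-\theta\kappa)$. Suppose that a trajectory from $I_1=\dots=I_N=1$ satisfies $|I_1(t)|\le G_1$ and $|I_k(t)|\le G$ for all $k\ge2$ and $t\ge0$. Then
\begin{equation}\label{eq:tradeoff}
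G_1\big(G+b+\sqrt{1+a^2}\big)\ \ge\ G+b+\tfrac12\theta\kappa n .
\end{equation}
In particular, $G=1$ implies $G_1\ge\theta\kappa N/7$.
\end{lemma}

\begin{lemma}[Upper bound]\label{lem:upper}
There is an absolute constant $C$ such that $\Gamma(\cF)\le\sqrt{2\kappa N/\pi}+1+C\kappa$ on every $[a,b]$-feeder with $b\le1$.
\end{lemma}

We first deduce Theorem~\ref{thm:main}. The condition $\kappa N\le b$ is the same as $\kappa n\le a$. If it holds, then $M$ is diagonally dominant by Lemma~\ref{lem:coupling}, and $\Gamma(\cF)=1$ by Lemma~\ref{lem:criterion}. If it fails, then $\theta\kappa n>a$ for $\theta$ close to $1$. The first row of $M$ on the two-line feeder is then not dominant, so $\Gamma(\cF)>1$. This proves (a).

For (b), take $G_1=G$ in \eqref{eq:tradeoff}. Since $b+\sqrt{1+a^2}-1\le2$ and $b\ge\theta\kappa/2$, we get $G^2+2G\ge\theta\kappa N/2$. Hence every input has peak current at least $\sqrt{\theta\kappa N/2}-1$, and letting $\theta\to1$ gives the lower bound. The upper bound is Lemma~\ref{lem:upper}. \qed

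\subsection{Proof of Lemma~\ref{lem:coupling}}

Multiplying entrywise bounds on $H$ would lose a factor $N$ with each power. We avoid this by viewing the resolvent of $H$ as a circuit on the same tree.

\begin{lemma}\label{lem:tree}
Give the branches nonzero complex impedances $z_e$ that lie in a sector with vertex $0$ and opening $\vartheta<\pi/2$. Then the matrix $Z_{ik}=\sum_{e\in P_i\cap P_k}z_e$ is invertible. Fix $i$, let $J$ be the $i$th column of $Z^{-1}$, and put $J_e=\sum_{k:\,e\in P_k}J_k$ and $v_e=z_eJ_e$. Then
\[
\sum_{e\in P_k}|v_e|\le\frac{2}{\cos\vartheta}\qquad\text{for every } k .
\]
\end{lemma}

\begin{proof}
For any nonzero vector $Y$, with branch sums $Y_e$ defined in the same way, we have $\bar Y^\top ZY=\sum_ez_e|Y_e|^2\ne0$. So $Z$ is invertible.

Let $\phi_m$ be the sum of the $v_e$ between node $m$ and the infinite bus. These are the node potentials of the circuit in which terminal $i$ is held at $1$ and all other leaves, including $0$, are grounded.

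Orient the tree away from $i$. For a node $m\ne i$, let $Z_m$ be the impedance to ground of the part of the tree beyond $m$. It is $0$ at a leaf. Otherwise it is a series-parallel combination of the $z_e$. It then lies in the sector, because both the sector and its set of reciprocals are closed under addition.

If $e$ leads from $m'$ to $m$, then $|\phi_m|=|Z_mJ_e|$ and $|\phi_{m'}|=|(z_e+Z_m)J_e|$. Since $|z_e+Z_m|\ge|Z_m|+|z_e|\cos\vartheta$, we obtain
\[
|v_e|\cos\vartheta\le|\phi_{m'}|-|\phi_m| .
\]
Thus $|\phi|\le1$ everywhere, and the $|v_e|$ sum to at most $1/\cos\vartheta$ along any path leading away from $i$. The path $P_i$ is one such path. For $k\ne i$, $P_k$ consists of two such paths, both starting at the node where $P_k$ meets $P_i$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coupling}]
First take $z_e=\ell_e$, so that $Z=L$. As $L$ is symmetric,
\[
M_{ik}=(J^\top R)_k=\sum_{e\in P_k}\rho_ev_e .
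\]
Here $\phi_m=\phi_{m'}Z_m/(z_e+Z_m)$, so the potentials lie in $[0,1]$ and decrease away from $i$. On $P_i$ the $v_e$ are nonnegative and sum to $1$, which gives $M_{ii}\in[a,b]$. For $k\ne i$, let $m$ be the node where $P_k$ meets $P_i$. The $v_e$ are nonnegative on $P_k\cap P_i$ with sum $\phi_m$, and nonpositive on $P_k\setminus P_i$ with sum $-\phi_m$. Hence $|M_{ik}|\le\kappa\phi_m\le\kappa$.

Next let $\zeta\in\mathbb C$ with $|\zeta|=\kappa$. Put $\eta_e=\rho_e-c$ and $z_e=\ell_e(\zeta-\eta_e)$. Since $|\eta_e|\le\kappa/2$, the argument of each $z_e$ is within $\pi/6$ of that of $\zeta$, so Lemma~\ref{lem:tree} applies with $\vartheta=\pi/3$. Now $Z=L(\zeta\Id-H)$ is symmetric and $(\zeta\Id-H)^{-1}H=Z^{-1}(R-cL)$. Therefore
\[
\Big|\big[(\zeta\Id-H)^{-1}H\big]_{ik}\Big|=\Big|\sum_{e\in P_k}\frac{\eta_e}{\zeta-\eta_e}\,v_e\Big|\le\sum_{e\in P_k}|v_e|\le4 .
\]
The spectrum of $H$ lies in $[-\kappa/2,\kappa/2]$, so Cauchy's formula gives
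\[
H^2e^{-tH}=\frac1{2\pi\jj}\oint_{|\zeta|=\kappa}\zeta e^{-t\zeta}\,(\zeta\Id-H)^{-1}H\,d\zeta .
\]
Each entry of the right side has modulus at most $4\kappa^2e^{\kappa t}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:criterion}}

We first show that it is enough to steer towards the origin.

\begin{lemma}\label{lem:governor}
On any feeder, every state close enough to $0$ can be steered asymptotically to every feasible reference without leaving $\cS$.
\end{lemma}

\begin{proof}
Choose $C_A$ with $\|e^{At}x\|\le C_A\|x\|$ for all $x$ and all $t\ge0$. Put $\epsilon=1/(2C_A+1)$ and $s_k=(1-\epsilon)^k$. Suppose that the state is within $\epsilon s_k$ of $(1-s_k)x^*$. For $k=0$ this says that $\|x\|\le\epsilon$.

The state is then within $2\epsilon s_k$ of $(1-s_{k+1})x^*$. Under the constant input $(1-s_{k+1})\delta^*$ it converges to that point and stays within $2C_A\epsilon s_k=s_{k+1}$ of it. In particular it stays in $\cS$, and within $2s_{k+1}$ of $x^*$. Hold this input for at least one time unit and until the distance is at most $\epsilon s_{k+1}$, and then repeat.
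\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:criterion}]
If $M$ is diagonally dominant, then $\|\Id-\tau M\|_\infty\le1$ for small $\tau>0$, and so $\|e^{-tM}\|_\infty\le1$ for $t\ge0$. With $\delta=0$ the current is $I(t)=e^{-\jj t}e^{-tM}I(0)$, so the state stays in $\cS$ and tends to $0$. Lemma~\ref{lem:governor} completes this direction.

Conversely, suppose that $\mu=\sum_{k\ne i}|M_{ik}|-M_{ii}>0$ for some $i$. Start from the safe state
\begin{equation}\label{eq:badstate}
q=0,\qquad d_i=1,\qquad d_k=-\operatorname{sign}M_{ik}\quad(k\ne i),
\end{equation}
at which $-(Md)_i=\mu$. Suppose that some input keeps $\|x(t)\|\le1+\epsilon$, where $\epsilon\le1$. Then $\|\dot d\|_\infty\le C_1:=2\|M\|_\infty+2$. It follows that $d_i\ge1-C_1t$ and $q_i^2\le(1+\epsilon)^2-d_i^2\le3\epsilon+2C_1t$. Hence
\[
\dot d_i\ge\mu-\|M\|_\infty C_1t-\sqrt{3\epsilon+2C_1t}.
\]
There is a $\tau\in(0,1]$, depending only on $M$, for which the right side is at least $\mu/2$ whenever $t\le\tau$ and $\epsilon\le\tau$. In that case $1+\epsilon\ge d_i(\tau)\ge1+\mu\tau/2$. Therefore $\Gamma(\cF)\ge1+\min(\tau,\mu\tau/2)>1$.
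\end{proof}

\subsection{Proofs of Lemma~\ref{lem:lower} and Proposition~\ref{prop:magnitude}}

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $\chi=(0,1,\dots,1)^\top$. Only the second line has a ratio different from $a$, so $R=aL+\kappa\ell\chi\chi^\top$. Put $\theta'=(1+\lambda)\theta$, which is less than $1$. By \eqref{eq:theta},
\[
-(\ell+\ell_f)\theta+\ell\theta'=0,\qquad -\ell\theta+(2\ell+\ell_f/n)\theta'=\ell .
\]
These equations say that $Lg=\ell\chi$ for $g=(-\theta,\theta'/n,\dots,\theta'/n)^\top$. Therefore
\begin{equation}\label{eq:twoline}
M=a\,\Id+\kappa g\chi^\top ,
\end{equation}
which has the stated first row. With $D=\sum_{k\ge2}d_k$ and $b'=a+\kappa\theta'\le b$, the dynamics give
\begin{equation}\label{eq:reduced}
\dot d_1=\theta\kappa D-ad_1+q_1,\qquad \dot D=-b'D+\sum_{k\ge2}q_k .
\end{equation}
From the second equation,
\[
D(t)\ge ne^{-b't}-nGt\ge n\big(1-(G+b)t\big).
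\]
Also $|-ad_1+q_1|\le\sqrt{1+a^2}\,G_1$. Integrating the first equation up to $\tau=1/(G+b)$ yields
\[
G_1\ge d_1(\tau)\ge1+\tfrac12\theta\kappa n\tau-\sqrt{1+a^2}\,G_1\tau .
\]
Dividing by $\tau$ gives \eqref{eq:tradeoff}. For $G=1$, its left side is at most $(2+\sqrt2)G_1$ and its right side is at least $\theta\kappa N/2$, so $G_1\ge\theta\kappa N/7$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:magnitude}]
(a) We have $L^{-1}\chi=g/\ell$, and the entries of this vector have absolute sum at most $2/\ell$. By symmetry, the first column of $L^{-1}$ is
\[
\Big(\frac{1+\theta}{\ell+\ell_f},\,-\frac{\theta}{n\ell},\dots,-\frac{\theta}{n\ell}\Big)^\top,
\]
whose entries have absolute sum at most $3/\ell$. So $u$ changes the right sides of \eqref{eq:reduced} by at most $\theta\kappa n/4$ and $n/6$, respectively.

If $\|x(t)\|\le G$ for all $t$, then as before $D(t)\ge n(1-(G+2)t)$. Integrating $\dot d_1$ up to $\tau=1/(G+2)$ gives $G\ge\frac14\theta\kappa n\tau-\sqrt2\,G\tau$. Thus $(G+2)^2\ge G(G+4)\ge\theta\kappa n/4$.

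(b) Take $u=(R-cL)d$. Since $|(R-cL)_{ik}|\le\frac\kappa2L_{ik}$, this obeys the stated bound on $\cS$. Choose $\delta$ so that $\dot q=-d-cq$. Then $\dot I=-(c+\jj)I$, so the state stays in $\cS$ and tends to $0$. Once it is small, set $u=0$ and apply Lemma~\ref{lem:governor}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:upper}}

All inverters will unload along a common pulse. The pulse is shaped so that the d-axis current induced by the coupling and the q-axis current used for unloading together fit inside one disc.

\begin{lemma}\label{lem:pulse}
Let $\gamma=\sqrt{2/\pi}$. There are $T<\infty$ and a $C^1$ function $p:[0,T]\to[0,\gamma]$, with $p'$ Lipschitz and $p''$ piecewise Lipschitz, such that
\[
p(0)=p(T)=p'(T)=0,\qquad p'(0)=1,\qquad |p'|\le1,\qquad p^2+(p'')^2=\gamma^2 .
\]
\end{lemma}

\begin{proof}
The function $F(y)=2\int_y^\gamma\sqrt{\gamma^2-s^2}\,ds$ decreases from $F(0)=\pi\gamma^2/2=1$ to $F(\gamma)=0$. Let $p$ increase strictly from $0$ to $\gamma$ with $p'=\sqrt{F(p)}$. Then let it decrease strictly to $0$ with $p'=-\sqrt{\min\{F(p),1-F(p)\}}$. Both stages take finite time, because $F(y)$ has order $(\gamma-y)^{3/2}$ near $\gamma$ and $1-F(y)$ has order $y$ near $0$.

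Differentiating gives $p''=\pm\frac12F'(p)=\mp\sqrt{\gamma^2-p^2}$, with one jump, which occurs during the descent where $F(p)=1/2$. Finally, $|p'''|=p|p'|/\sqrt{\gamma^2-p^2}$ is bounded, since $|p'|$ has order $(\gamma-p)^{3/4}$ near $\gamma$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $(d^0,q^0)\in\cS$ be the initial state. Put $\beta=\sqrt{\kappa N}$, $t_1=T/\beta$ and $\Psi(t)=p(\beta t)/\beta$. Define
\[
w(t)=\int_0^{\min(t,t_1)}\Psi(s)\,H^2e^{-(t-s)H}d^0\,ds .
\]
We have $\int_0^{t_1}\Psi\le T/\beta^2$, so Lemma~\ref{lem:coupling} gives
\begin{equation}\label{eq:remainder}
\|Hd^0\|_\infty\le\beta^2,\qquad \|w(t)\|_\infty\le4T\kappa e^{\kappa t}.
\end{equation}
Note also that $\kappa t_1=T\sqrt{\kappa/N}\le T$.

For now we allow $q$ to jump. On $(0,t_1]$ take
\[
q=e^{-ct}\,\ddot\Psi d^0,\qquad d=e^{-ct}\big(\dot\Psi d^0-\Psi Hd^0+w\big).
\]
Then $d(0)=d^0$. Using $\dot w=-Hw+\Psi H^2d^0$, we find $\frac{d}{dt}(e^{ct}d)=-He^{ct}d+\ddot\Psi d^0$, which is the equation $\dot d=-Md+q$. By \eqref{eq:remainder}, $|\Psi(Hd^0)_i|\le\beta p$, and also $|\ddot\Psi d^0_i|\le\beta|p''|$, where $p$ is evaluated at $\beta t$. Hence
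\[
|I_i|\le\beta\sqrt{p^2+(p'')^2}+|p'|+\|w\|_\infty\le\gamma\beta+1+4Te^T\kappa .
\]

For $t>t_1$ take $d=e^{-ct-(t-t_1)}w(t)$ and $q=-d$. Since $\Psi(t_1)=\dot\Psi(t_1)=0$, the function $d$ is continuous at $t_1$. Since now $\dot w=-Hw$, it again satisfies $\dot d=-Md+q$. As $\kappa\le1$, \eqref{eq:remainder} gives $\|x(t)\|\le4\sqrt2\,Te^T\kappa\,e^{-ct}$. Altogether $x(t)\to0$ and $\|x(t)\|\le\gamma\beta+1+C\kappa$, with $C=6Te^T$.

It remains to remove the three jumps of $q$, including the one from $q^0$ at $t=0$. Replace $q$ by a linear interpolation on an interval of length $\epsilon$ after each jump. The new $q$ is locally Lipschitz, so it is produced by an admissible input. It differs from the old one by $O(\epsilon)$ in $L^1$. Since $-M$ is Hurwitz, $d$ changes by $O(\epsilon)$ uniformly in time and still tends to $0$. Since discs are convex and $d$ is Lipschitz, the peak current increases by $O(\epsilon)$. Once the state is small we apply Lemma~\ref{lem:governor}. Letting $\epsilon\to0$ proves the bound.
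\end{proof}

\section{Proof of Theorem~\ref{thm:filter}}
\label{sec:proof2}

We use two further lemmas.

\begin{lemma}[Feasibility]\label{lem:feasible}
On an $[a,b]$-feeder with $b<1$, suppose that $M$ is diagonally dominant and $\alpha\ge8b/(1-b)$. Then \eqref{eq:qp} is feasible for every $x\in\cS$ and every feasible $x^*$.
\end{lemma}

\begin{lemma}[Sharpness]\label{lem:sharp}
For every $b>1$ there are a two-inverter feeder with ratios in $(0,b]$ and diagonally dominant $M$, a feasible $x^*$, and a state $x\in\cS$ at which \eqref{eq:qp} is infeasible for every $\alpha$.
\end{lemma}

Statements (i) and (ii) are equivalent by Lemma~\ref{lem:criterion}, and (ii) implies (iii) by Lemma~\ref{lem:feasible}. If (ii) fails, then at the state \eqref{eq:badstate} we have $h_i=0$ and $\dot h_i=-2\mu<0$ for every input, so (iii) fails. The last assertion of the theorem follows from Lemmas~\ref{lem:sharp} and~\ref{lem:criterion}. \qed

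\subsection{Proof of Lemma~\ref{lem:feasible}}

\begin{proof}
The vector $\dot q$ can be assigned freely, and the constraints for inverter $i$ involve the input only through $\nu=\dot q_i$. We may therefore treat each inverter separately. Fix $i$ and, in this proof only, write
\[
I_i=d+\jj q,\qquad I_i-I_i^*=y+\jj z,\qquad h=h_i,\qquad f=\dot d_i,\qquad m=M_{ii}.
\]
By Lemma~\ref{lem:coupling}, $0<m\le b<1$. The constraint \eqref{eq:cbf} reads $2(fd+\nu q)\le\alpha h$. The constraint \eqref{eq:clf}, when it applies to $i$, reads $fy+\nu z\le0$.

If $f=0$, take $\nu=0$. Otherwise we may assume that $f>0$, since the constraints are unchanged when $x$, $x^*$ and $\nu$ all change sign. Diagonal dominance and $x\in\cS$ give
\begin{equation}\label{eq:f1}
0<f\le m(1-d)+q .
\end{equation}
It follows that
\begin{equation}\label{eq:f2}
q\le0\quad\Longrightarrow\quad 2fd\le mh .
\end{equation}
This is trivial for $d\le0$. For $d>0$ it holds because $f\le m(1-d-|q|)\le m(1-|I_i|)$ and $2d\le1+|I_i|$. So \eqref{eq:cbf} alone can always be met: take $\nu=0$ if $q\le0$, and take $\nu$ sufficiently negative if $q>0$.

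Now suppose that \eqref{eq:clf} applies to $i$, so that $\|x-x^*\|=\sqrt{y^2+z^2}\le|y|+|z|$. The error $x-x^*$ also satisfies the first equation of \eqref{eq:system}, so diagonal dominance gives
\begin{equation}\label{eq:f3}
0<f\le m(|y|+|z|-y)+z .
\end{equation}
If $z=0$, this forces $y<0$, and \eqref{eq:clf} holds for every $\nu$. If $qz>0$, both constraints hold for large $|\nu|$ with sign opposite to that of $q$.

We are left with $z\ne0$ and $qz\le0$. Take $\nu=-fy/z$, which meets \eqref{eq:clf} with equality. We must show that
\[
\Phi:=2fd+2fy\,\frac{|q|}{|z|}\le\alpha h .
\]
Since $|I_i^*|\le1$,
\begin{equation}\label{eq:f4}
h\ge|I_i^*|^2-|I_i|^2=y^2+z^2-2yd-2qz\ge-2yd .
\end{equation}

\emph{Case $z<0$.} Because $m<1$, \eqref{eq:f3} gives $0<f\le m(|y|-y)$. So $y<0$ and $f\le2m|y|$. If $d\le0$, then $\Phi\le0$. If $d>0$, then $\Phi\le4m|y|d\le2mh$ by \eqref{eq:f4}.

\emph{Case $z>0$ and $y\le0$.} Here $q\le0$, so $\Phi\le2fd\le mh$ by \eqref{eq:f2}.

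\emph{Case $z>0$ and $y>0$.} Again $q\le0$, and \eqref{eq:f3} gives $f\le(1+m)z$. With \eqref{eq:f2} we get
\[
\Phi\le mh+2(1+m)\,y|q| .
\]
By \eqref{eq:f1}, $|q|<m(1-d)$. Substituting $1=h+d^2+q^2\le h+|d|+|q|$ gives
\[
(1-m)|q|\le m(h+|d|-d).
\]
We claim that $y(h+|d|-d)\le2h$. For $d\ge0$ this follows from $y\le2$. For $d<0$ we have $y\le1$, and $2y|d|\le h$ by \eqref{eq:f4}. Thus $y|q|\le2mh/(1-m)$, and
\[
\Phi\le\frac{m(5+3m)}{1-m}\,h .
\]

In all three cases $\Phi\le8mh/(1-m)\le\alpha h$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sharp}}

\begin{proof}
Connect two inverters to one bus through filters with reactances $\epsilon$ and $1$, both with ratio $\epsilon<b$. Join that bus to the infinite bus by a line with reactance $1$ and ratio $b$. Then
\[
L=\begin{bmatrix}1+\epsilon&1\\1&2\end{bmatrix},\qquad
M=\epsilon\,\Id+\frac{b-\epsilon}{1+2\epsilon}\begin{bmatrix}1&1\\ \epsilon&\epsilon\end{bmatrix},
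\]
and $M$ is diagonally dominant. We first compute with the limit of $M$ as $\epsilon\to0$.

Let $s=b^2\Delta^2$, where $\Delta>0$ is so small that $s+\Delta<1$ and $(b^2-1)\Delta>2s$. This is possible because $b>1$. Take
\[
d^*=\big(1-s,\ -(1-s-\Delta)\big),\qquad q^*=Md^*=(b\Delta,\,0).
\]
Then $|I_1^*|^2=1-s+s^2<1$ and $|I_2^*|<1$. Let $x$ be given by $I_1=e^{\jj\varphi}$ and $I_2=-1$, so that $|I_2-I_2^*|=s+\Delta$.

As $\varphi\to0$, the error $y+\jj z=I_1-I_1^*$ tends to $s-\jj b\Delta$, and $s^2+b^2\Delta^2>(s+\Delta)^2$. We can therefore fix $\varphi\in(0,\pi/2)$ such that
\[
y>0,\qquad z<0,\qquad |I_1-I_1^*|>|I_2-I_2^*| .
\]
Moreover, $f=\dot d_1=b(1-\cos\varphi)+\sin\varphi>0$.

All these inequalities are strict. They persist for small $\epsilon>0$ if we keep $x$ and $d^*$ fixed and set $q^*=Md^*$. Since $h_1=0$, \eqref{eq:cbf} requires $f\cos\varphi+\dot q_1\sin\varphi\le0$, and so $\dot q_1<0$. But \eqref{eq:clf} requires $fy+\dot q_1z\le0$, and so $\dot q_1>0$.
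\end{proof}

\subsection{Proof of Proposition~\ref{prop:linear}}

\begin{proof}
All entries of $L$ are positive, because every $P_i$ contains the branch at the infinite bus. If $M$ were diagonal, symmetry of $R=LM$ would make its diagonal entries equal, and $R$ would be a multiple of $L$. So $M_{ik}\ne0$ for some $k\ne i$.

Let $d_i^*=(1+M_{ii}^2)^{-1/2}$, let the other entries of $d^*$ be zero, and put $q^*=Md^*$. Then $|I_i^*|=1$. By Lemma~\ref{lem:coupling}, every other reference current has modulus at most $\kappa<1$.

Suppose that a linear feedback makes $\cS$ invariant. Consider the states obtained from $x^*$ by setting $I_i=e^{\jj\varphi}I_i^*$ and $d_k=\eta$. For small $|\eta|$ they lie in $\cS$ and have $h_i=0$, so $\operatorname{Re}(\bar I_i\dot I_i)\le0$. Since $\dot I_i$ is real-linear in $x-x^*$, this inequality has the form
\[
\psi(\varphi)+\eta\operatorname{Re}\big(e^{-\jj\varphi}\xi\big)\le0,\qquad \xi=\overline{I_i^*}\,\frac{\partial\dot I_i}{\partial d_k},
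\]
where $\psi$ is smooth and $\psi(0)=0$. The real part of $\partial\dot I_i/\partial d_k$ is $-M_{ik}$ for every gain $K$, so $\xi\ne0$.

Taking $\varphi=0$ and both signs of $\eta$ gives $\operatorname{Re}\xi=0$. The left side then attains its maximum at $\varphi=0$ for every small $\eta$, so $\psi'(0)+\eta\operatorname{Im}\xi=0$ for all such $\eta$. Hence $\xi=0$, a contradiction.
\end{proof}

\section{Numerical Examples}
\label{sec:numerical}

The numbers below are evaluations of the proved bounds, and involve no simulation.

\subsection{One mismatched line}

Take the two-line feeder with $a=0.1$, $b=0.9$ and $\ell=\ell_f$. For $N=2$ we have $\theta\kappa=0.16>a$. So already with two identical inverters, no controller makes $\cS$ invariant. Table~\ref{tab:bounds} evaluates \eqref{eq:tradeoff} for larger $N$.

\begin{table}[ht]
\centering
\caption{Lower bounds on the peak current, in multiples of the limit, starting from $I_1=\dots=I_N=1$.}
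\label{tab:bounds}
\begin{tabular}{l|c|c|c|c}
$N$ & 11 & 21 & 51 & 101\\ \hline
any controller & 1.08 & 1.46 & 2.31 & 3.33\\
far inverters within their limits & 1.08 & 1.54 & 2.91 & 5.21\\ \hline
\end{tabular}
\end{table}

For comparison, every two-inverter $[0.3,0.5]$-feeder satisfies $\kappa N\le b$. On such a feeder \eqref{eq:qp} is always feasible with $\alpha=8$. Yet unless $R$ is a multiple of $L$, some feasible reference has no safe linear controller.

\subsection{The condition $A+A^\top\prec0$}

The main hypothesis of Theorem~1 in~\cite{JZ} is $A+A^\top\prec0$. Adding it does not make the overcurrent bounded. For \eqref{eq:system} it is equivalent to $M+M^\top\succ0$, and on the two-line feeder \eqref{eq:twoline} gives
\[
d^\top Md=a\|d\|_2^2-\theta\kappa d_1D+\kappa\theta'D^2/n\ \ge\ \big(a-\tfrac12\kappa\sqrt n\big)\|d\|_2^2 .
\]
So the hypothesis holds for $a=1/2$, $\kappa=N^{-1/2}$ and $N\ge4$. For these parameters, every controller has a peak current of at least $\sqrt{\theta/2}\,N^{1/4}-1$ from the state $I_1=\dots=I_N=1$.

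\section{Conclusions}
\label{sec:conclusion}

In the small-angle model, angle control guarantees safe tracking on a radial \emph{RL} feeder exactly when $L^{-1}R$ is diagonally dominant. When all $R/X$ ratios are below one, the safety filter with a large enough barrier gain is feasible on exactly these feeders. For ratios in $[a,b]$ with $b\le1$, the worst-case unavoidable overcurrent grows as $\sqrt{(b-a)N}$. On the feeders that give the lower bound, removing it requires a d-axis voltage proportional to the mismatch times the rated voltage drop.

The bounds concern the worst safe initial state, as does the guarantee in~\cite{JZ}, and they do not say how often such states arise in operation. We have not determined the exact leading constant, which lies between $1/\sqrt2$ and $\sqrt{2/\pi}$, and we have not optimized $C$. The upper bound uses the tree structure and unrestricted angles. Meshed networks, loads, and upper bounds for the nonlinear model remain open.

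\end{document}
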